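\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Rnet}{R^{\mathrm{net}}}

\title{Decentralized Parameter-Free Online Learning\\ over Unknown Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a decentralized online learning algorithm that does not know the horizon $T$, the comparator norm $U$, the Lipschitz constant $L$, the number of agents, or the network.
Agents broadcast one vector and logarithmically many scalars per round, over directed graphs that an adversary may change in every round.
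If information crosses the network in $D$ rounds, the expected regret of the worst agent is $\mathcal{O}(LU\sqrt{DT\ln(e+UL^2D^2T)}+U^2+L^2D^2)$.
We prove that the first term is optimal even for a known network, and that the horizon-independent remainder lies on the optimal trade-off between $U$ and $D$ for an unknown one.
We also show that the constant-gossip conjecture of Ortega and Jafarkhani fails for their Krichevsky--Trofimov algorithm.
\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} from streaming data is often the task of many devices that can only talk to their neighbors.
In decentralized Online Convex Optimization (OCO), each of $N$ agents chooses a point $x_{n,t}$ of a separable Hilbert space $\Hil$ in round $t$.
It then observes a subgradient $g_{n,t}$ of its convex loss $l_{n,t}$ at that point.
Decisions are judged on the global loss $l_t=\frac1N\sum_m l_{m,t}$.
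The \textbf{regret of agent $n$} and the \textbf{network regret} against $u\in\Hil$ are
\begin{equation}
R_{n,T}(u):=\sum_{t=1}^T\big(l_t(x_{n,t})-l_t(u)\big),\qquad
\Rnet_T(u):=\frac1N\sum_{n=1}^N R_{n,T}(u).
\end{equation}

\subsubsection*{Parameter-free learning}
For one learner and $1$-Lipschitz losses, coin-betting and related methods have regret $\epsilon+\mathcal{O}(\norm u\sqrt{T\ln(e+\norm uT/\epsilon)})$ for all $u$ at once, where $\epsilon>0$ is an arbitrary initial wealth~\cite{mo14,op16}.
The logarithm is unavoidable~\cite{sm12}.
Ortega and Jafarkhani~\cite{oj25} brought such guarantees to a fixed graph with a doubly stochastic gossip matrix of contraction factor $\rho$.
Their main result bounds the network regret of their algorithm DECO-ii by
\begin{equation}\label{eq:deco}
\mathcal{O}\big(\norm u\sqrt{T\ln(e+\norm uT/\epsilon)}+\epsilon\sqrt{NT}\big),
\end{equation}
provided that round $t$ contains $q(t)=\Omega(t/\ln(1/\rho))$ gossip steps.
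This amounts to $\Omega(T^2)$ exchanges, on a schedule that depends on the network.
They conjecture that a constant $q(t)$ is enough.

\subsubsection*{Learning with one exchange per round}
On a fixed undirected graph and a domain of known radius $U$, accelerated gossip gives regret $\mathcal{O}(U(1-\rho)^{-1/4}\sqrt{T\ln N})$ in our normalization~\cite{wan25}, and extends to compressed messages~\cite{yang26}.
These methods are tuned with $N$ and $\rho$.
Push-sum methods cover time-varying directed graphs when agents know their out-degrees~\cite{agl17}.
Closest to our goal, van der Hoeven, Hadiji and van Erven~\cite{hhe22} obtain comparator-adaptive regret $\widetilde{\mathcal{O}}(\norm u\sqrt{DT})$ on a graph of known diameter $D$, with one active agent per round and every gradient forwarded; see~\cite{hsieh22} for the relation between that model and ours.
There are also parameter-free methods for variable feedback delays~\cite{qiu26}, where the learner can see how many gradients it is missing.

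\subsubsection*{The challenge of an unknown network}
An agent that knows nothing about its network cannot see what it is missing.
On a bounded domain, a round spent cut off from the others has bounded cost.
A coin-bettor, however, increases its bets exponentially while it is winning, so a short outage can cost more than the rest of the run.
We ask how much of the parameter-free guarantee survives this.

\subsubsection*{Contributions}
Let the losses be $L$-Lipschitz with $L\ge1$, and suppose that information can travel between any two agents within any $D$ consecutive rounds. Write
\begin{equation}
\mathcal{R}_T(U):=\E\Big[\max_n\sup_{\norm u\le U}R_{n,T}(u)\Big],\qquad
\Lambda:=\ln\Big(e+\frac{UL^2D^2T}{\epsilon}\Big).
\end{equation}
The quantity $\mathcal{R}_T(U)$ also bounds the expected network regret.
Throughout, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$.
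\begin{itemize}
\item For any $\epsilon>0$ and $p>1$, we give an algorithm with no other input and one exchange per round such that, for all $T$ and $U$,
\begin{equation}\label{eq:main}
\mathcal{R}_T(U)\le CLU\sqrt{DT\Lambda}+C_p\,\epsilon\Big[(U/\epsilon)^{\frac p{p-1}}+(LD)^p\Big].
\end{equation}
The bound does not depend on $N$, and it holds on adversarial time-varying directed graphs.
\item We prove matching lower bounds for the leading term and, for every $p$, for the trade-off between $U$ and $D$ in the bracket.
\item In the setting of~\cite{oj25} we remove the bracket, still without knowledge of the graph.
We also show that DECO-ii with the Krichevsky--Trofimov (KT) potential needs its linear gossip schedule.
\end{itemize}
To our knowledge, \eqref{eq:main} is the first comparator-adaptive network guarantee that uses one exchange per round and no information about the network.
It holds in expectation, whereas \eqref{eq:deco} is deterministic; we show that randomization is necessary in our model.
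The shape of the bracket has a single-learner precedent: Cutkosky and Mhammedi~\cite{cm24} showed that an unknown Lipschitz constant costs such a pair of conjugate penalties, up to logarithmic factors.

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:prelim} defines the model and the betting rule.
Section~\ref{sec:analysis} contains all proofs.
Section~\ref{sec:ops} covers implementation, and Section~\ref{sec:concl} concludes.

\section{The lottery coin-betting algorithm}\label{sec:alg}

\subsection{High-level idea: local proposals and global lotteries}
Averaging leaves small differences between the agents' states, and large bets amplify them.
We make the states exactly equal instead.
Time is cut into blocks.
At the end of a block, each agent updates the common state with its own subgradients and draws a random ticket.
During the next block, the proposal with the largest ticket overwrites the others.
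The winner of this \textbf{lottery} is uniform, so its subgradients are an unbiased sample of the network average.
Two copies of the state alternate, so that one is played while the other spreads.
Sampling by extremal random tags is classical~\cite{cohen97,nath04}, as are interleaved copies for delayed feedback~\cite{wo02}; blocking is also used in~\cite{wan25}.

The right block length is about $D$, which is unknown, so some lotteries will fail.
Two mechanisms deal with this.
First, agents keep a few old lotteries running at geometrically spaced ages.
A disagreement about a lottery of age $r$ proves that $D\ge r$, and the block length jumps accordingly.
This limits the total duration of all failures to $\mathcal{O}(D)$ rounds.
Second, bets are \textbf{capped}, and the cap rises only when the bettor sets wealth aside.
These savings pay for the failures, however late they occur.

\subsection{Algorithm description}
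We call the method LOCO, for Lottery Coin-betting (Algorithm~\ref{alg:loco}).
An agent stores a \emph{level} $B$, which is a power of two and serves as its block length, and two bettor states $S^0,S^1$.
The decision $x(S)$ and the map $\mathrm{Update}(S,g)$ are given in Definition~\ref{def:bettor}.

Lottery $s\ge1$ opens at the end of round $s$.
It is \emph{live} in the rounds $s<t\le s+4\cdot2^{\nu(s)}$, where $2^{\nu(s)}$ is the largest power of two dividing $s$.
For each live lottery the agent stores a key $K[s]$, which is a pair (level, ticket).
Keys are ordered lexicographically.

\begin{algorithm}[t]
\caption{Lottery Coin-betting (LOCO), at agent $n$}\label{alg:loco}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $B=1$, and $S^0,S^1$ equal to the initial bettor state.
\FOR{$t=1,2,\dots$}
\STATE Set $b=B$, $j=\lceil t/b\rceil$, and $i=j\bmod2$.
\STATE Play $x_{n,t}=x(S^i)$ and observe $g_{n,t}$.
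\STATE Broadcast $b$, $S^{1-i}$, and the live keys. Let $\mathcal{M}$ consist of this message and those received.
\STATE \textbf{Adopt:} if $j\ge2$, take a message with the largest $K[(j-1)b]$ among those of level $b$ in $\mathcal{M}$, and copy its state into $S^{1-i}$.
\STATE \textbf{Merge:} set $B$ and each live $K[s]$ to their maxima over $\mathcal{M}$.
\STATE \textbf{Raise:} for each live $s$ whose keys in $\mathcal{M}$ are not all equal, set $B\leftarrow\max\{B,2^{\lceil\log_2(t-s)\rceil}\}$.
\STATE \textbf{Propose:} if $b\mid t$ and each of the rounds $t-b+1,\dots,t$ began at level $b$, set $S^i\leftarrow\mathrm{Update}\big(S^i,\sum_{r=t-b+1}^tg_{n,r}\big)$.
\STATE Draw a fresh ticket $\xi_{n,t}$ uniformly from $[0,1]$ and set $K[t]=(B,\xi_{n,t})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Summary of main results}
\subsubsection{One exchange per round gives the optimal rate}
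Theorem~\ref{thm:main} proves \eqref{eq:main} and a refinement that adapts to the observed subgradients.
By Theorem~\ref{thm:lower}, knowing the graph and sending unlimited messages would not improve the leading term in the worst case.

\subsubsection{The price of an unknown network is additive}
Theorem~\ref{thm:price} shows that a term of order $U^{p/(p-1)}$ forces a term of order $D^p$, and that dropping the former makes the latter exponential.
This price comes from links that change: it disappears on a fixed undirected graph (Corollary~\ref{cor:static}).

\subsubsection{A new algorithm is needed}
With $o(t)$ gossip steps in round $t$, the network regret of DECO-ii with the KT potential can be exponential in $T$ (Theorem~\ref{thm:deco}).

\section{Preliminaries for the analysis}\label{sec:prelim}

\subsection{Dynamic networks}
Agents share the round counter and run the same code with private randomness.
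They have no identifiers and do not know who hears them.
In round $t$, after observing its subgradient, each agent broadcasts one message, which is delivered along the edges of a directed graph $\mathcal{G}_t$.
An adversary chooses the losses, the subgradients, and the graphs.
It sees everything that has happened so far, including the tickets already drawn.

\begin{definition}[Dynamic diameter]
The network has dynamic diameter at most $D\ge1$ if, in every run and for all $s\ge0$ and all agents $m,n$, there are agents $m=m_0,m_1,\dots,m_D=n$ such that, for each $r$, either $m_r=m_{r-1}$ or $(m_{r-1},m_r)$ is an edge of $\mathcal{G}_{s+r}$.
\end{definition}
No individual $\mathcal{G}_t$ has to be connected.
For a fixed graph, this is the usual diameter.
If that graph carries a symmetric gossip matrix with contraction factor $\rho$, then $D=\mathcal{O}(\ln(2N)/\sqrt{1-\rho})$~\cite{cfm94}.
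Thus $\sqrt D$ never exceeds the order of the network factor in~\cite{wan25}, and it can be much smaller.
For two equal cliques joined by an edge, $D=3$ while $1-\rho\le4/N$.

\subsection{Capped coin-betting}
Fix a nondecreasing \textbf{cap function} $a:[0,\infty)\to[0,\infty)$ and let $\Phi(k)=\int_0^ka(r)\,dr$.
Unless stated otherwise, $a(k)=\epsilon k^{p-1}$.
We use the potential
\begin{equation}
F(\theta,v,h)=8\epsilon\int_0^{1/(8h)}\cosh(\eta\norm\theta)\,e^{-\eta^2v}\,d\eta .
\end{equation}

\begin{definition}[Capped bettor]\label{def:bettor}
A state $S=(\theta,v,h,k)$ consists of a coin sum, a variance, a scale, and a counter.
The initial state is $(0,0,1,0)$.
Let $y=\nabla_\theta F(\theta,v,h)$.
The decision $x(S)$ is the projection of $y$ onto the centered ball of radius $a(k+h)$.
Let $\chi=1$ if $\norm y>a(k+h)$, and $\chi=0$ otherwise.
For $g\in\Hil$, let $\hat g$ be the projection of $g$ onto the centered ball of radius $h$, and set
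\begin{equation}
c=-\hat g-\chi h\frac y{\norm y},\qquad
\mathrm{Update}(S,g)=\big(\theta+c,\ v+\norm c^2,\ \max\{h,\norm g\},\ k+\chi h\big),
\end{equation}
where the second term of $c$ is omitted if $\chi=0$.
\end{definition}
Mixing over $\eta$ follows~\cite{kve15,hhe22}, and clipping $g$ follows~\cite{cut19}.
The correction along $y$ is a form of the constraint reduction of~\cite{co18}.
Paying for errors of unknown size through extra regularization is the idea of~\cite{cm24}, which we implement with the counter $k$.

\section{Analysis}\label{sec:analysis}

\subsection{Single-agent betting game}

\begin{lemma}[One betting step]\label{lem:step}
If $\norm c\le2h$ and $h'\ge h$, then
$F(\theta+c,v+\norm c^2,h')\le F(\theta,v,h)+\ip c{\nabla_\theta F(\theta,v,h)}$.
\end{lemma}
\begin{proof}
Let $f(z)=\cosh\norm z$.
Its gradient and Hessian at $z$ both have norm at most $f(z)$, and $f(z+w)\le e^{\norm w}f(z)$.
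Let $\norm w\le1/4$ and $\lambda=f(z)+\ip{\nabla f(z)}w$, so that $\lambda\ge\frac34f(z)$.
Since $\frac12e^{1/4}\le\frac34$, Taylor's theorem gives
\[
f(z+w)\le\lambda+\tfrac12e^{1/4}\norm w^2f(z)\le(1+\norm w^2)\lambda\le e^{\norm w^2}\lambda .
\]
Take $z=\eta\theta$ and $w=\eta c$, multiply by $8\epsilon e^{-\eta^2(v+\norm c^2)}$, and integrate over $[0,1/(8h)]$.
This proves the claim for $h'=h$, and $F$ is nonincreasing in its last argument.
\end{proof}

\begin{lemma}[Regret with savings]\label{lem:bettor}
Run the bettor from its initial state on inputs $g_1,\dots,g_J$ of norm at most $H$, where $H\ge1$.
Suppose that its decisions $x_j$ have norm at most $X$, and let $k$ be its final counter.
Then, for $\norm u\le U$ and $0<\eta\le1/(8H)$,
\begin{equation}\label{eq:bettor}
\sum_j\ip{g_j}{x_j-u}\le\epsilon+\frac{2U}\eta\ln\Big(e+\frac U{\epsilon\eta^2}\Big)+4U\eta\sum_j\norm{g_j}^2+H(X+U)+2kU-\Phi(k).
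\end{equation}
\end{lemma}
\begin{proof}
Let $h_j,k_j$ be the values before step $j$, and let $(\theta,v,h,k)$ be the final state.
Since $\norm{g_j-\hat g_j}=h_{j+1}-h_j$ and $h\le H$, replacing every $g_j$ by $\hat g_j$ changes the left side by at most $H(X+U)$.

If $\chi_j=0$, then $\ip{\hat g_j}{x_j-u}=\ip{-c_j}{y_j-u}$.
If $\chi_j=1$, write $a_j=a(k_j+h_j)$.
Then $\norm{y_j-x_j}=\norm{y_j}-a_j$, and hence
\[
\ip{-c_j}{y_j-u}\ge\ip{\hat g_j}{x_j-u}-h_j(\norm{y_j}-a_j)+h_j(\norm{y_j}-U)=\ip{\hat g_j}{x_j-u}+h_j(a_j-U).
\]
We have $\sum_j\chi_jh_j=k$.
Also $\sum_j\chi_jh_ja_j\ge\Phi(k)$, because this is an upper Riemann sum. Therefore
\[
\sum_j\ip{\hat g_j}{x_j-u}\le\sum_j\ip{-c_j}{y_j-u}+kU-\Phi(k).
\]

By Lemma~\ref{lem:step} and $F(0,0,1)=\epsilon$, the sum on the right is at most $\epsilon+U\norm\theta-F(\theta,v,h)$.
Restricting the integral to $[\eta/2,\eta]$ gives $F(\theta,v,h)\ge2\epsilon\eta\,e^{\eta\norm\theta/2-\eta^2v}$.
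For positive $U,\alpha,\gamma$ and real $z$, we have $Uz-\alpha e^{\gamma z}\le\frac U\gamma\ln\frac U{\alpha\gamma}$. Thus
\[
U\norm\theta-F(\theta,v,h)\le\frac{2U}\eta\ln\Big(e+\frac U{\epsilon\eta^2}\Big)+2U\eta v,
\]
which also holds for $U=0$.
Finally, $v\le2\sum_j\norm{g_j}^2+2Hk$ and $4\eta H\le1$.
\end{proof}

\subsection{Agreement on an unknown network}
All tickets are distinct almost surely, and we work on this event.
The level of an agent \emph{in} round $t$ means its level at the start of that round.
Let $w_s$ be the agent with the largest ticket in lottery $s$.
The letters $b,b'$ denote powers of two in this subsection.

A \emph{block} is a set of rounds $I=(s-b,s]$ with $s\ge1$ and $b\mid s$.
Its \emph{parity} is $(s/b)\bmod2$, the index of the copy that an agent of level $b$ plays in $I$.
We say that $(s,b)$ \emph{fails} if the agents' keys $K[s]$ are not all equal after round $s+b$.

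\begin{lemma}[Invariants]\label{lem:inv}
LOCO has the following properties.
\begin{enumerate}
\item[(a)] Levels never decrease and are less than $2D$. No pair $(s,b)$ with $b\ge D$ fails.
\item[(b)] An agent that holds a key with first coordinate $b$ has level at least $b$. A state held by an agent of level $b$ has $h\le Lb$.
\item[(c)] Suppose that $b\mid s$, all agents have level $b$ in $(s,s+b]$, and $(s,b)$ does not fail.
Let $i=(s/b)\bmod2$.
After round $s+b$, every agent's $S^i$ is a replica of the $S^i$ that $w_s$ held after round $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The largest key of a live lottery reaches everyone within $D$ exchanges.
Unequal keys $K[s]$ in the messages of round $t$ therefore imply $t-s\le D$, and so $2^{\lceil\log_2(t-s)\rceil}<2D$.

(b) A key travels together with its sender's level, and levels are merged by maximum.
The initial scale is $1\le L$, a proposal at level $b$ has an input of norm at most $Lb$, and states pass only between agents of equal level.

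(c) During $(s,s+b]$, copy $i$ is broadcast and is not updated.
All messages have the same level, so Adopt takes the state from a message that carries the key selected by Merge.
By induction, each agent holds the state of the agent that created its current key $K[s]$.
All these keys have first coordinate $b$, so the largest belongs to $w_s$.
\end{proof}

Let $t_b$ be the first round in which some agent has level at least $b$, with $t_b=\infty$ if there is none.
The next lemma says that a failure which stays hidden for a long time causes a proportionally large jump in level.

\begin{lemma}[Failures raise the level]\label{lem:detect}
If $(s,b)$ fails, then $t_{b'}\le s+3b'$ for some $b'\ge2b$.
\end{lemma}
\begin{proof}
We prove the stronger bound $t_{b'}\le s+3b'-2b+1$ by downward induction on $b$.
The claim is vacuous for $b\ge D$.

Lottery $s$ is live throughout $(s+b,s+4b]$.
Suppose that some agent sees unequal keys $K[s]$ in a round $r$ of this interval.
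Since $r-s>b$, it raises its level to at least $2b$.
Hence $t_{2b}\le s+4b+1$, which is the claim with $b'=2b$.

Otherwise, partition the agents by their key $K[s]$ after round $s+b$.
There are at least two classes, and no message passes between classes during $(s+b,s+4b]$.
Let $s'$ be the multiple of $2b$ in $\{s+b,s+2b\}$.
Since $(s',s'+2b]\subseteq(s+b,s+4b]$, after round $s'+2b$ each agent holds a key $K[s']$ created in its own class.
Thus $(s',2b)$ fails.
By induction, some $b'\ge4b$ satisfies $t_{b'}\le s'+3b'-4b+1\le s+3b'-2b+1$.
\end{proof}

Fix a horizon $T$.
A block $I=(s-b,s]\subseteq[1,T]$ is \textbf{synchronized} if, throughout $I$, all agents have level $b$ and play from the same state.
It is \textbf{good} if, in addition, all agents have level $b$ in $(s,s+b]$ and $(s,b)$ does not fail.
A round of $[1,T]$ is \textbf{bad} if it lies in no good block.
Distinct synchronized blocks are disjoint, since a round and a level determine the block.

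\begin{lemma}[Few bad rounds]\label{lem:bad}
For every $T$, there are at most $34D$ bad rounds.
\end{lemma}
\begin{proof}
Let $\mathcal{Z}$ be the union of the intervals $[t_b-4b,t_b+3b]$ over all $b$ with $t_b<\infty$.
These $b$ are distinct powers of two below $2D$, so $\mathcal{Z}$ contains at most $\sum_b8b\le32D$ rounds.
It suffices to show that every round $t\le T-2D$ outside $\mathcal{Z}$ lies in a good block.

Let $b$ be the largest level in round $t$, and let $I=(s-b,s]$ be the block of length $b$ that contains $t$.
Then $s<t+b\le T$.
Since $t_b\le t<t_{b'}$ for all $b'>b$, and $t\notin\mathcal{Z}$, we have
\[
t_b<s-3b,\qquad t_{b'}>t+4b'>s+3b'\quad\text{for all }b'>b.
\]
Hence no level exceeds $b$ up to round $s+b$.
By Lemma~\ref{lem:detect}, no pair $(s',b)$ with $s'\le s$ fails.

The largest key of lottery $s-3b$ has first coordinate $b$, and everyone holds it after round $s-2b$.
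By Lemma~\ref{lem:inv}(b), all agents have level $b$ in $(s-2b,s+b]$.
By Lemma~\ref{lem:inv}(c) for $(s-2b,b)$, they all play from the same state in $I$.
Since $(s,b)$ does not fail, $I$ is good.
\end{proof}

\subsection{Regret analysis}
For a synchronized block $I$ that ends at $s$, let $x_I$ be the common decision, and put
\[
G_{m,I}=\sum_{t\in I}g_{m,t},\qquad \bar G_I=\frac1N\sum_mG_{m,I},\qquad G_I=G_{w_s,I}.
\]
Every stored state arises from the initial state by copying and by a sequence of updates, each made by some agent for some block.
We call this sequence its \textbf{lineage}.
A lineage is a valid run of the single-agent bettor, even when it passes through failed lotteries.

\begin{lemma}[Two lineages cover the good blocks]\label{lem:lineage}
For each $i\in\{0,1\}$ there is a lineage, with final counter $k_i$, such that:
\begin{enumerate}
\item[(a)] It contains, for every good block $I$ of parity $i$, an update with decision $x_I$ and input $G_I$.
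Its other inputs have total norm at most $34LD$.
\item[(b)] With $k=\max\{k_0,k_1\}$, every decision in these lineages and every decision played in $[1,T]$ has norm at most $X:=a(k+36LD)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An agent that proposes for a block $I'$ has had level $|I'|$ throughout $I'$.
It has therefore held and played the state that it updates since the start of $I'$.
It follows that the blocks of a lineage are disjoint and that its decisions were actually played.
If $I'$ meets a good block, the two have the same length and so coincide.
Thus each block of a lineage that lies in $[1,T]$ is either good or consists only of bad rounds.

For a good block $I=(s-b,s]$ of parity $i$, let $S_I$ be the proposal of $w_s$.
Nobody plays copy $i$ in $(s,s+b]$.
By Lemma~\ref{lem:inv}(c), every state played from copy $i$ after round $s$ therefore descends from $S_I$.
Take the lineage of $S_I$ for the last good block of parity $i$, or the empty lineage if there is none.
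It passes through $S_I$ for every good block $I$ of parity $i$.
Together with Lemma~\ref{lem:bad}, this gives (a).

For (b), consider a state played from copy $i$ in a round $t\le T$.
It descends from $S_I$ for the last good block $I$ of parity $i$ that ends before $t$, or from the initial state if there is none.
This ancestor has counter at most $k_i$.
The later updates are for disjoint blocks $I'$ of bad rounds, and each adds at most $L|I'|$ to the counter, by Lemma~\ref{lem:inv}(b).
So the state has counter at most $k_i+34LD$ and scale at most $2LD$, and its cap is at most $X$.
\end{proof}

\begin{theorem}[Regret on an unknown network]\label{thm:main}
Let the losses be convex and $L$-Lipschitz with $L\ge1$, and let the network have dynamic diameter at most $D$.
Put $V=\E\sum_{t\le T}\frac1N\sum_m\norm{g_{m,t}}^2$.
For all $T\ge1$ and $U\ge0$, LOCO satisfies
\begin{equation}\label{eq:adaptive}
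\mathcal{R}_T(U)\le CU\big(\sqrt{DV\Lambda}+LD\Lambda\big)+C_p\,\epsilon\Big[(U/\epsilon)^{\frac p{p-1}}+(LD)^p\Big].
\end{equation}
It also satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
\emph{A pathwise bound.}
With sums over all synchronized blocks, define
\[
M=\sum_I\ip{\bar G_I-G_I}{x_I},\qquad Z=\sum_I(\bar G_I-G_I),\qquad Q=\sum_I\norm{G_I}^2 .
\]
Take $k$ and $X$ from Lemma~\ref{lem:lineage}, and let $\Delta=34LD(X+U)$.
Fix an agent $n$ and $\norm u\le U$.
In a good block all subgradients are taken at $x_I$.
Using convexity there and the Lipschitz property in the bad rounds, we get
\[
R_{n,T}(u)\le\Delta+\sum_{I\text{ good}}\ip{\bar G_I-G_I}{x_I-u}+\sum_{I\text{ good}}\ip{G_I}{x_I-u}.
\]
Synchronized blocks that are not good consist of bad rounds.
Hence the first sum is at most $M+U\norm Z+2\Delta$.

By Lemma~\ref{lem:lineage}, the second sum is at most $2\Delta$ plus the regrets of the two lineages.
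We bound these by Lemma~\ref{lem:bettor} with $H=2LD$ and $\eta\le1/(16LD)$.
The squared norms of their inputs sum to at most $Q+68HLD$, and $4U\eta\cdot68HLD\le\Delta$.
Also $6\Delta+2H(X+U)=208LD(X+U)$. Collecting terms,
\begin{equation}\label{eq:path}
R_{n,T}(u)\le2\epsilon+M+U\norm Z+\frac{4U}\eta\ln\Big(e+\frac U{\epsilon\eta^2}\Big)+4U\eta Q+208LDU+P,
\end{equation}
where
\begin{equation}\label{eq:P}
P=\sup_{k\ge0}\Big\{4kU-\tfrac12\Phi(k)\Big\}+\sup_{k\ge0}\Big\{208LD\,a(k+36LD)-\tfrac12\Phi(k)\Big\}.
\end{equation}
The right side of \eqref{eq:path} is the same for all $n$ and all $\norm u\le U$.

\emph{The sampling error.}
Let $\mathcal{F}_s$ describe everything that happens before the tickets of round $s$ are drawn.
At most one synchronized block $I$ ends at $s$.
Its existence, its length, $x_I$, and all $G_{m,I}$ are determined by $\mathcal{F}_s$.
(This is why $M$, $Z$ and $Q$ run over synchronized blocks: whether a block is good depends on its tickets.)
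Given $\mathcal{F}_s$, the winner $w_s$ is uniform.
So $M$ and $Z$ are sums of martingale differences, which are bounded because counters are at most $LT$.
By orthogonality and the Cauchy--Schwarz inequality,
\[
\E M=0,\qquad \E\norm Z^2\le\E Q=\E\sum_I\frac1N\sum_m\norm{G_{m,I}}^2\le2DV.
\]
Choose the deterministic value $\eta=\min\{1/(16LD),\sqrt{\Lambda/(DV)}\}$.
Since $V\le L^2T$, we have $\eta^{-2}\le256L^2D^2T$, so the logarithm in \eqref{eq:path} is at most $C\Lambda$.
Therefore
\begin{equation}\label{eq:general}
\mathcal{R}_T(U)\le2\epsilon+CU\big(\sqrt{DV\Lambda}+LD\Lambda\big)+P.
\end{equation}

\emph{The penalty.}
Here $\Phi(k)=\epsilon k^p/p$.
The first expression in \eqref{eq:P} is positive only if $k^{p-1}<8pU/\epsilon$, so it is at most $C_p\epsilon(U/\epsilon)^{p/(p-1)}$.
For $k\ge36LD$ we have $a(k+36LD)\le\epsilon(2k)^{p-1}$.
Hence the second expression is positive only if $k\le C_pLD$, and it is at most $C_p\epsilon(LD)^p$.
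This proves \eqref{eq:adaptive}.

If $D\Lambda\le T$, then \eqref{eq:main} follows from $V\le L^2T$.
Otherwise $T\le\sqrt{DT\Lambda}$, and \eqref{eq:main} follows from $\mathcal{R}_T(U)\le\mathcal{R}_T(0)+LUT$ and \eqref{eq:adaptive} at $U=0$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:general} holds for every cap function, so the dependence on $U$ can be made nearly linear.
For $a(k)=\epsilon e^{\sqrt k}$ we have $\Phi(k)\ge\sqrt k\,a(k)$ when $k\ge4$.
The two expressions in \eqref{eq:P} are then negative once $\sqrt k\ge C\ln(e+U/\epsilon)$ and $\sqrt k\ge CLD$, respectively.
This gives $P\le CU\ln^2(e+U/\epsilon)+\epsilon e^{CLD}$.
\end{remark}

In the setting of~\cite{oj25}, the agents can measure the diameter before they start betting.
We use a stopping rule in the spirit of Peleg's leader election~\cite{peleg90}.

\begin{corollary}[Fixed undirected graphs]\label{cor:static}
Let the losses be $1$-Lipschitz, and let the network be a fixed, connected, undirected graph of diameter $D\ge1$.
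There is an algorithm with one exchange per round and $\epsilon$ as its only input such that $\mathcal{R}_T(U)\le2\epsilon+CU\sqrt{DT\Lambda}$ for all $T$ and $U$.
\end{corollary}
\begin{proof}
In a preliminary phase, the agents play $0$ and flood the largest of one set of tickets.
Let $\tau$ be the last round in which any agent sees unequal tickets.
By connectivity, $\tau$ is the eccentricity of the winner, so $D/2\le\tau\le D$.
Each agent $n$ also floods $r_n$, the latest round in which it knows that someone saw unequal tickets, starting from $r_n=0$.
It stops after the first round $t\ge3r_n+1$.

Suppose that $n$ stops with $r_n=r$.
No agent within distance $2r$ of $n$ saw unequal tickets in round $r+1$, since $n$ would have heard of it.
So all agents within distance $2r+1$ of $n$ held the same ticket after round $r$.
The holders of that ticket were within distance $r$ of its owner, and hence within distance $2r$ of $n$.
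Thus no agent is at distance $2r+1$ from $n$, everyone held that ticket, and $\tau\le r$.
Since always $r_n\le\tau$, all agents stop after round $3\tau+1$ and know $\tau$.
This phase costs at most $4DU$.

The agents then restart the clock and run LOCO without a cap.
Its initial level and initial scale are $b_0$, the least power of two with $b_0\ge2\tau$, so $D\le b_0<4D$.
Levels never change, no pair $(s,b_0)$ fails, and no input is clipped.
After appending zero losses to complete the last block, there are no bad rounds.
The initial potential is at most $\epsilon$.
Hence \eqref{eq:bettor} holds without its last three terms, and \eqref{eq:path} holds without its last two, for $\eta\le1/(32D)$.
Decisions are bounded for fixed $T$, and the rest of the proof of Theorem~\ref{thm:main} applies with $2D$ in place of $D$.
\end{proof}

\subsection{Lower bounds}
In this subsection $L=1$.
In the next two theorems, algorithms make one exchange per round, but may randomize and send messages of any size.

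\begin{theorem}[The price of an unknown network]\label{thm:price}
Fix $A,\epsilon>0$, $p>1$, and a function $f$.
Suppose that an algorithm which is told neither $N$ nor the graphs guarantees
\begin{equation}\label{eq:assumed}
\E\Rnet_T(u)\le AU\sqrt{DT\Lambda}+A\epsilon(U/\epsilon)^{\frac p{p-1}}+f(D),\qquad U=|u|,
\end{equation}
for all $T$ and $u\in\mathbb{R}$, on every network of dynamic diameter at most $D$.
Then $f(D)\ge\epsilon D^p/(18(4A)^{p-1})$ for all large $D$.
If \eqref{eq:assumed} holds without its middle term, then $f(D)\ge\epsilon e^{D/(32A^2)}$ for all large $D$.
\end{theorem}
\begin{proof}
Run a single agent for $D$ rounds on the loss $-x$.
Call its decisions $x_t$, and let $r(U)=UD-\E\sum_{t\le D}x_t$ be its expected regret against $U\ge0$.

Now take three agents whose graph is complete in rounds $D,2D,\dots$ and empty otherwise.
This network has dynamic diameter $D$.
Give the first agent the loss $-x$ and the others the loss $|x|$.
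The global loss is at least $|x|/3$ and vanishes at $0$.
The first $D$ decisions of the first agent are distributed as in the single-agent run. Hence, for every $U\ge0$,
\[
f(D)\ge\E\Rnet_D(0)\ge\tfrac19\,\E\sum_{t\le D}|x_t|\ge\tfrac19\big(UD-r(U)\big).
\]
A single agent has dynamic diameter $1$, so \eqref{eq:assumed} gives
\[
r(U)\le AU\sqrt{D\ln(e+UD/\epsilon)}+A\epsilon(U/\epsilon)^{\frac p{p-1}}+f(1).
\]
For $U=\epsilon(D/(4A))^{p-1}$, the middle term equals $UD/4$ and the others are $o(UD)$.
Without the middle term, take $U=\epsilon e^{D/(32A^2)}$; each remaining term is then at most $UD/4$ for large $D$.
In both cases $f(D)\ge UD/18$ for large $D$.
\end{proof}

The next bound combines the usual device of repeating a loss while it is in transit~\cite{wo02,wan25} with a wealth argument of the kind used for one learner~\cite{sm12}.

\begin{theorem}[Optimality of the leading term]\label{thm:lower}
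Let the network be the path on the agents $0,\dots,D$, known to the algorithm. Let $T\ge D$ and $U>0$.
\begin{enumerate}
\item[(a)] Let $\Hil=\mathbb{R}$, and suppose that $\E R_{0,T}(0)\le E_0$ for all loss sequences.
For each integer $1\le\ell\le T/D$, some loss sequence gives $\E R_{0,T}(U)\ge\frac U{21}\sqrt{DT\ell}-11^\ell E_0$.
\item[(b)] If $\dim\Hil\ge T$, some loss sequence and some $u$ of norm $U$ give $\E\Rnet_T(u)\ge\frac U{23}\sqrt{DT}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Call the first $\lfloor D/3\rfloor+1$ agents \emph{near} and the last $\lfloor D/3\rfloor+1$ agents \emph{far}.
Each group is a fraction $\alpha\ge1/3$ of the network, and the groups are at distance at least $b=\lceil D/3\rceil$.
Split the first $Jb$ rounds into $J=\lfloor T/b\rfloor\ge T/(2b)$ intervals of length $b$, and draw independent uniform signs $\sigma_1,\dots,\sigma_J$.
Only far agents receive nonzero losses, and only in these intervals.
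Their losses in interval $j$ will depend only on $\sigma_j$, so the near agents' decisions in that interval are independent of $\sigma_j$.

(a) Use the loss $-\sigma_jx$ in interval $j$, and put $Y(\sigma)=-\E[R_{0,T}(0)\mid\sigma]$.
Then $\E Y=0$ and $Y\ge-E_0$.
So every event of probability at least $11^{-\ell}$ contains a $\sigma$ with $Y(\sigma)\le11^\ell E_0$.

A sum of $m$ signs has second moment $m$ and fourth moment at most $3m^2$.
By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32>1/11$.
Partition the $J$ signs into $\ell$ groups, each of size at least $J/(2\ell)$.
With probability at least $11^{-\ell}$ all groups meet this bound, and then $\sum_j\sigma_j\ge\frac14\sqrt{\ell T/b}$.
Given $\sigma$, the expected regret against $U$ is $\alpha bU\sum_j\sigma_j-Y(\sigma)$.
For some $\sigma$ it is therefore at least $\frac U{12}\sqrt{bT\ell}-11^\ell E_0$.

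(b) Let $u$ have coordinates $u^{(j)}=\sigma_jU/\sqrt J$ for $j\le J$, and use the loss $|x^{(j)}-u^{(j)}|$ in interval $j$.
Losses are nonnegative and vanish at $u$.
In each of the $Jb$ rounds, a near agent has expected global loss at least $\alpha U/\sqrt J$.
Averaged over $\sigma$, the network regret is at least $\alpha^2Ub\sqrt J\ge U\sqrt{DT}/23$.
\end{proof}

If $E_0$ does not depend on $T$, as in \eqref{eq:main}, then $\ell=\lfloor\frac12\log_{11}T\rfloor$ in part (a) gives $\Omega(U\sqrt{DT\ln T})$ as $T\to\infty$.
This matches \eqref{eq:main}.
For regret averaged over the agents, part (b) matches it up to the factor $\sqrt\Lambda$.

\begin{remark}[Randomization is necessary]
A standard symmetry argument for anonymous broadcast networks, as in~\cite{ht15}, rules out deterministic algorithms.
Take two directed cycles, with losses $|x-1|$ on the first and $|x+1|$ on the second, and let each agent also hear one agent of the other cycle.
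By induction, deterministic agents on the first cycle all play the same $x_t$, whether the cycle sizes are $(4,2)$ or $(2,4)$.
In the first case $l_t(x)-l_t(1)\ge|x-1|/3$, and in the second $l_t(x)-l_t(-1)\ge|x+1|/3$.
The two network regrets sum to at least $\frac19\sum_t(|x_t-1|+|x_t+1|)\ge2T/9$.
\end{remark}

\subsection{The constant-gossip conjecture}
With the KT potential, DECO-ii~\cite{oj25} starts from $G_{n,0}=0$ and uses
\[
x_{n,t}=\frac{\Psi_{t-1}(\norm{G_{n,t-1}})}{t}\,G_{n,t-1},\qquad
G_{n,t}=\sum_m(W^{q(t)})_{nm}(G_{m,t-1}-g_{m,t}),
\]
where $\Psi_t(z)=\frac{\epsilon2^t}{\pi\,t!}\Gamma\big(\frac{t+1+z}2\big)\Gamma\big(\frac{t+1-z}2\big)$.
This potential leaves no spare wealth on coins $\pm1$.
Tilting the coins by an angle $\sigma$ changes the wealth by order $\sigma^2$, but creates disagreement of order $\sigma$.

\begin{theorem}[KT potentials need linear gossip]\label{thm:deco}
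Let $N=2$ and $\Hil=\mathbb{R}^2$, and let $W$ be the symmetric gossip matrix with second eigenvalue $\rho\in(0,1)$.
For every schedule $q$, every $s\ge1$, and $T=2s+2$, there are convex $1$-Lipschitz losses and subgradients for which this algorithm has
\[
\Rnet_T(0)\ge\frac{\epsilon\,2^s\rho^{2q(s)}}{52\,T^5}.
\]
In particular, sublinear network regret requires $q(t)\ge\frac{\ln2}{2\ln(1/\rho)}\,t-\mathcal{O}(\ln t)$.
\end{theorem}
\begin{proof}
Let $z_t=\min\{t,T-t\}$, $d_t=z_t-z_{t-1}$, and $\bar x_t=\Psi_{t-1}(z_{t-1})z_{t-1}/t$.
Put $A=\Psi_s(s)$.
The identity $\Psi_t(z\pm1)=(1\pm z/t)\Psi_{t-1}(z)$ gives
\begin{equation}\label{eq:kt}
\sum_{t\le T}d_t\bar x_t=\Psi_T(0)-\epsilon\le0,\qquad
\max_{t\le T}\Psi_t(z_t)\le2A,\qquad
A=\epsilon\prod_{t\le s}\Big(2-\frac1t\Big)\ge\frac{\epsilon2^s}T .
\end{equation}
Set $r=\rho^{q(s)}$, $\sigma=r/(26T^3)$, and $\kappa=1-\sqrt{1-\sigma^2}\le\sigma^2$.
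Use $l_{n,t}(x)=-d_tx^{(1)}$, except in two rounds:
\begin{align*}
l_{n,s}(x)&=-(1-\kappa)x^{(1)}-(-1)^n\sigma x^{(2)},\\
l_{n,s+1}(x)&=\max\big\{x_{n,s+1}^{(1)}-x^{(1)},\ |x^{(2)}-x_{n,s+1}^{(2)}|\big\}.
\end{align*}
In round $s+1$, report the subgradient $(-1,0)$.
The algorithm is deterministic, so these losses can be fixed in advance.

For $t<s$ we have $G_{n,t}=(z_t,0)$.
For $s\le t<T$ we have $G_{n,t}=(z_t-\kappa,(-1)^nr_t\sigma)$, where $r_s=r$ and $0<r_t\le1$.
In this range $z_t\ge1$, so $\norm{G_{n,t}}$ is within $\sigma^2$ of $z_t$, and both lie in $[0,t]$.
Since $0<(\ln\Gamma)''\le\pi^2/2$ on $[\frac12,\infty)$, we have $0\le(\ln\Psi_t)'\le3t$ on $[0,t]$.
Hence $\Psi_t(\norm{G_{n,t}})/\Psi_t(z_t)$ is within $6T\sigma^2\le\frac12$ of $1$.
By \eqref{eq:kt}, the common first coordinate $x_t^{(1)}$ of the two decisions satisfies $|x_t^{(1)}-\bar x_t|\le13AT\sigma^2$ for all $t\le T$.

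Each round $t\ne s+1$ contributes at least $-d_tx_t^{(1)}$ to $\Rnet_T(0)$.
In round $s+1$ the decisions are $(x^{(1)}_{s+1},\pm\delta)$, where $Ar\sigma/T\le\delta\le x^{(1)}_{s+1}$.
The global loss is $\delta$ at both decisions and $x^{(1)}_{s+1}$ at the origin, so this round contributes $\delta-d_{s+1}x^{(1)}_{s+1}$.
Summing and using \eqref{eq:kt},
\[
\Rnet_T(0)\ge\frac{Ar\sigma}T-13AT^2\sigma^2=\frac{Ar^2}{52T^4}\ge\frac{\epsilon2^sr^2}{52T^5}.\qedhere
\]
\end{proof}

\section{Operational Details}\label{sec:ops}
For each $\nu$, at most two lotteries with $\nu(s)=\nu$ are live in a given round.
A message in round $t$ therefore holds one vector, four scalars, and at most $2(1+\log_2t)$ keys.
Tickets are only copied and compared, and we treat them as real numbers.

Besides its keys and two states, an agent stores one running sum of subgradients.
It resets this sum whenever the round number is a multiple of its level, and it marks the sum as unusable if the level changes inside a block.
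For $\theta\ne0$, the uncapped bet is
\[
y=\frac{8\epsilon\,\theta}{\norm\theta}\int_0^{1/(8h)}\eta\sinh(\eta\norm\theta)\,e^{-\eta^2v}\,d\eta,
\]
and $y=0$ for $\theta=0$.
The inputs $\epsilon$ and $p$ only select a point on the trade-off of Theorem~\ref{thm:price}.
For example, $\epsilon=1$ and $p=2$ give the bound in the abstract on every instance.

\section{Conclusion}\label{sec:concl}
Parameter-free learning is possible with one exchange per round on a network that is unknown, directed, and adversarially changing.
The worst agent pays the same leading term as it would on the hardest known network of that diameter.
Not knowing the network adds a horizon-independent penalty, whose order we determined for every power $p$.
For DECO-ii with the KT potential, a constant number of gossip steps is not enough; Theorem~\ref{thm:deco} makes no claim about the other variants in~\cite{oj25}.
Our upper bounds hold in expectation and assume a common clock, and we leave high-probability and asynchronous versions open.

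\end{document}
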